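# How many turn angles emerge in information-limited navigation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that climbs a gradient without knowing which way to turn can still choose when to turn, and by how much. For memoryless strategies made of instantaneous turns in a uniformly random direction, Betancourt et al. showed that the best trade-off between speed and information in two dimensions uses a discrete set of angles, provided an analytic optimum exists. Here we remove that proviso and bound the number of angles, for the same class of strategies. In every dimension $d\ge2$ an optimum exists, every optimum uses finitely many angles, and only reversals are used when information is sufficiently expensive. In two and three dimensions, an optimum with high information rate $i$ uses at least a constant times $\log i$ angles. Its shortfall from full speed is of order $1/i$ in two dimensions and $(\log i)^2/i$ in three. With a fixed number $N$ of angles in two dimensions, the least shortfall is instead $i^{-1+1/(2^{N+1}-1)}$, up to logarithms.

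## Introduction

Swimming bacteria have small repertoires of turns, and they choose among them using very little sensory information [1]. Betancourt, Leighton, Emonet, Machta and Abbott [2] proposed that the second fact can explain the first. They maximised climbing speed minus a price for information, over strategies that turn left and right equally often, and found that the best such strategy uses only a few angles. Their numerical solutions begin with reversal, and acquire further angles as information becomes cheaper. Does this go on for ever? How quickly are angles added, and what is lost by doing without them?

The discreteness theorem of [2] does not address these questions. It is stated in two dimensions, takes for granted an optimiser and its Lagrange multiplier, and restricts the turn rate to be analytic. In three dimensions the evidence is numerical. Subsequent work [3] found the exact frontier for a planar agent that can steer, and showed that without directional sensing reversal is asymptotically optimal as the information rate vanishes, even allowing memory. We know of no earlier bound on how the number of angles grows.

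The route from analyticity to discreteness goes back to work on channel capacity [4], and has also been used for Bayesian priors and rational inattention [5, 6]. For the amplitude-constrained Gaussian channel, the support was bounded by counting complex zeros [7], and a predicted $4/3$ power law [8] has recently been proved (see [9] and the concurrent work cited there). Those are convex problems with a given channel or source. In navigation the distribution of headings is itself produced by the strategy, so their results do not transfer.

We prove discreteness with no regularity assumption, in every dimension, and with an upper bound on the number of angles. We then show that this number is exactly one at low information, and that in two and three dimensions it grows at least logarithmically at high information.

## Results

We use the model of [2], in units where the swimming speed and the rotational diffusion constant are 1. The heading $x$ lies on the unit sphere in $\mathbb R^d$, of dimension $n=d-1$. It makes an angle $\theta$ with the gradient, and we write $h(x)=\cos\theta$. A turn by $\alpha\in(0,\pi]$ has a uniformly random direction, so it acts on functions as
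$$A_\alpha f(x)=\big\langle f(x\cos\alpha+\xi\sin\alpha)\big\rangle_{\xi\perp x,\ |\xi|=1}.$$
For $d=2$ this is $[f(\theta+\alpha)+f(\theta-\alpha)]/2$, and we count $\pm\alpha$ as one angle.

A *strategy* consists of a probability measure $p(dx)$ of headings and a finite measure $m(dx,d\alpha)$, the number of turns per unit time from $x$ by $\alpha$. It must be in steady state:
$$\int\nabla^2f\,dp=\int(f-A_\alpha f)\,dm\qquad\text{for all smooth }f.\tag{1}$$
Its *mean rate* $\nu(d\alpha)$ is the marginal of $m$. Its *angles* are the points of the support of $\nu$, and $N$ is their number. The speed and information rate are
$$v=\int h\,dp,\qquad i=\int\log\frac{dm}{d(p\otimes\nu)}\,dm,$$
with $i=\infty$ if the density does not exist. Given a price $\gamma>0$, a strategy is *optimal* if it maximises $v-\gamma i$.

Below, $c$ and $C$ are positive constants that depend only on $d$ and on any subscripts, and $\asymp$ means equality up to such constants.

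**Theorem 1.** *Let $d\ge2$.*

*(a) For every $\gamma>0$ an optimal strategy exists, and every optimal strategy has $N\le\exp[C(1+1/\gamma)^C]$.*

*(b) For all sufficiently large $\gamma$, the only angle of an optimal strategy is $\pi$.*

*(c) If $d=2$ or $3$ and $\gamma$ is sufficiently small, every optimal strategy has $N\ge c\log(1/\gamma)\asymp\log i$. For $d=2$ there is moreover an absolute constant $K$ such that every interval $(\alpha,K\alpha)\subset[K\gamma^{1/4},\gamma^{3/16}]$ contains one of its angles.*

To measure what these angles achieve, let $\delta(i)$ be the infimum of $1-v$ over strategies with information rate at most $i$. Let $\delta_N(i)$ be the same infimum using at most $N$ angles, which may be chosen afresh for each $i$.

**Theorem 2.** *The following hold as $i\to\infty$.*

*(a) For $d=2$, $\delta(i)\asymp1/i$, whereas for each fixed $N\ge1$,*
$$c_N\,i^{-\kappa_N}\le\delta_N(i)\le C_N\,i^{-\kappa_N}(\log i)^2,\qquad\kappa_N=1-\frac1{2^{N+1}-1}.$$

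*(b) For $d=3$, $\delta(i)\asymp(\log i)^2/i$. Of order $\log i$ angles are necessary and sufficient to attain this up to a constant factor.*

The next three sections describe the arguments, and the appendices give the proofs.

## Finitely many angles from arbitrary turns

Put $V=(1-h)/\gamma$. Optimal strategies minimise the *cost* $\int V\,dp+i$, whose infimum we call $J_*$. Following [10] and [2], we treat the mean rate as an independent variable. For fixed $\nu$ this leaves a control problem with a relative-entropy cost, as in [11]. Its Bellman equation is
$$H_\nu[w]:=\nabla^2w+V+\int\big(1-e^{w-A_\alpha w}\big)\,\nu(d\alpha)=J(\nu),\tag{2}$$
where $J(\nu)$ is a constant. The multiplier $\chi$ of [2] corresponds to $-\gamma w$.

Appendix A solves (2) for every $\nu$. It also shows that $J_*=\inf_\nu J(\nu)$, and that an optimal strategy obeys
$$m=e^{g}\,p\otimes\nu,\qquad g(x,\alpha)=w(x)-A_\alpha w(x).\tag{3}$$
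Since $w$ is unique up to a constant, these rates depend on the heading only through $\cos\theta$. Taking the marginal of (3), the *contact function* of [2],
$$\Psi(\alpha)=\int e^{g(x,\alpha)}\,p(dx),$$
equals 1 at every angle of the strategy.

The obstacle to existence is that a minimising sequence might make ever smaller turns, ever more often. In appendix B we bound the derivatives of $w$ independently of the total turn rate. The identity $\Psi''(0)=-i/n$, found for $n=1$ in [2], then gives a definite smallest angle. This yields existence, and also a strip of known width in which $\Psi$ is analytic. Counting zeros in that strip, in the spirit of [7], bounds $N$.

At low information, $\Psi$ turns out to be a strictly convex function of $1-\cos\alpha$. It equals 1 at $\alpha=0$ and is at most 1 at $\alpha=\pi$, so no intermediate angle can be used. Thus reversal is exactly optimal over a whole range of prices.

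## Angles at many scales, in two dimensions

How can undirected turns correct a small error $\theta$? A turn of size $|\theta|$ either cancels the error or doubles it. Repeating this, like a gambler doubling the stake, takes about two turns on average, but it calls for angles at many scales. This heuristic suggests using a geometric sequence of angles. In appendix C we show that such a sequence attains $1-v\asymp1/i$, the same order as directed steering [2, 3].

To show that the exact optimum has angles at many scales, we suppose that they leave a long gap. An agent whose error lies in the gap must either make many small turns or overshoot with a large one, which forces $w$ to be large there. We then delete all turns above the gap and insert a broad distribution of turns with at most half their total rate. This strictly lowers $J$.

With only $N$ angles, the exponents $\kappa_N=\frac23,\frac67,\frac{14}{15},\ldots$ are attained by doubly exponential spacing. The matching bound must exclude the possibility that several large angles combine cheaply into a small correction, and for this we use the geometry of numbers. A related trade-off between the number of step lengths and performance is known for the cover times of uncontrolled random walks [12].

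## Navigation in three dimensions

On the two-sphere a turn lands anywhere on a circle, and rarely cancels the error. Heuristically, the logarithm of the error performs an unbiased random walk. To hold the error near $\sigma$, each correction then takes of order $\log(1/\sigma)$ turns, each carrying of order $\log(1/\sigma)$ nats. Appendix D proves the resulting law $i\asymp\sigma^{-2}\log^2(1/\sigma)$ by applying (1) to one test function per scale. The same inequalities show that a fixed fraction of the scales must be served by angles of their own.

## Conclusion

For undirected turns, discreteness holds in every dimension and needs no assumption about the optimum. In two and three dimensions the number of angles is unbounded, so the transitions seen numerically in [2] cannot stop. The price of lacking directional information depends on dimension. At high information it is a constant factor in the plane, while in three dimensions the shortfall exceeds the $O(1/i)$ achieved by steering [2] by a factor of at least order $(\log i)^2$.

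Our upper and lower bounds on $N$ for the exact optimum are far apart. The doubling picture suggests that $\log i$ is the true order, but we have not proved this, nor that $N$ is monotone in $\gamma$. Like the discreteness theorem of [2], our results do not cover memory, turns of finite duration, or turns with a preferred handedness.

## References

[1] H. H. Mattingly, K. Kamino, B. B. Machta and T. Emonet, *Escherichia coli chemotaxis is information limited*, Nat. Phys. 17 (2021) 1426.

[2] J. M. Betancourt, M. P. Leighton, T. Emonet, B. B. Machta and M. C. Abbott, *Discrete turn strategies emerge in information-limited navigation*, arXiv:2602.23324.

[3] M. P. Leighton, J. M. Betancourt, T. Emonet, B. B. Machta and M. C. Abbott, *Passive entropy rate bounds the information required for feedback control*, arXiv:2607.16639.

[4] J. G. Smith, *The information capacity of amplitude- and variance-constrained scalar Gaussian channels*, Inform. Control 18 (1971) 203.

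[5] H. H. Mattingly, M. K. Transtrum, M. C. Abbott and B. B. Machta, *Maximizing the information learned from finite data selects a simple model*, PNAS 115 (2018) 1760.

[6] J. Jung, J. H. Kim, F. Matějka and C. A. Sims, *Discrete actions in information-constrained decision problems*, Rev. Econ. Stud. 86 (2019) 2643.

[7] A. Dytso, S. Yagli, H. V. Poor and S. Shamai, *The capacity achieving distribution for the amplitude constrained additive Gaussian channel: an upper bound on the number of mass points*, arXiv:1901.03264.

[8] M. C. Abbott and B. B. Machta, *A scaling law from discrete to continuous solutions of channel capacity problems in the low-noise limit*, J. Stat. Phys. 176 (2019) 214.

[9] L. Li, *Support asymptotics of the capacity-achieving input distribution for the amplitude-constrained Gaussian channel via heat flow*, arXiv:2612.10235.

[10] R. E. Blahut, *Computation of channel capacity and rate-distortion functions*, IEEE Trans. Inform. Th. 18 (1972) 460.

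[11] E. Todorov, *Efficient computation of optimal actions*, PNAS 106 (2009) 11478.

[12] B. Guinard and A. Korman, *Tight bounds for the cover times of random walks with heterogeneous step lengths*, arXiv:2002.05443.

[13] H. Ishii and P.-L. Lions, *Viscosity solutions of fully nonlinear second-order elliptic partial differential equations*, J. Differential Equations 83 (1990) 26.

[14] R. D. Nussbaum, *Periodic solutions of analytic functional differential equations are analytic*, Michigan Math. J. 20 (1973) 249.

[15] J. W. S. Cassels, *An Introduction to the Geometry of Numbers*, Springer (1959), ch. VIII.

## Appendix A. Optimisation at fixed mean rate

We use three elementary facts throughout.

- $A_\alpha$ is a contraction in the supremum norm and commutes with isometries. Also $A_\alpha h=h\cos\alpha$ and $\nabla^2h=-nh$.
- For $\alpha\le\pi/2$, the difference $A_\alpha f(x)-f(x)$ is the integral of $\nabla^2f$ against a positive measure of mass $\asymp\alpha^2$ on the cap of radius $\alpha$ about $x$.
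- (*Comparison.*) If $w-\varphi$ has a global maximum at $x$, then $\nabla^2w\le\nabla^2\varphi$ and $w-A_\alpha w\ge\varphi-A_\alpha\varphi$ there. Hence $H_\nu[w](x)\le H_\nu[\varphi](x)$.

### A.1 The Bellman equation

**Lemma 1.** *For each finite measure $\nu$ on $(0,\pi]$, equation (2) has a smooth solution. The constant $J(\nu)$ is unique, and $w$ is unique up to an additive constant. Moreover, for all $x,y$ and all smooth $\varphi$,*
$$|w(x)-w(y)|\le\frac{|x-y|}{n\gamma},\qquad\min H_\nu[\varphi]\le J(\nu)\le\max H_\nu[\varphi].\tag{A1}$$

*Proof.* We first prove the Lipschitz bound for any smooth solution, by doubling variables as in [13]. Suppose that $B>1/(n\gamma)$ and that $w(x)-w(y)-B|x-y|$ has a positive maximum at $(x,y)$.

Let $R$ be the planar rotation taking $y$ to $x$. Since $|Rz-z|\le|x-y|$, we have $w(Rz)-w(z)\le w(x)-w(y)$ for every $z$. Averaging gives $g(x,\alpha)\ge g(y,\alpha)$.

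Next let $u=(x-y)/|x-y|$, and let $\tau$ be the reflection in $u^\perp$. The function $w(z)-w(\tau z)-2Bz\cdot u$ has a local maximum at $z=x$, so $\nabla^2w(x)-\nabla^2w(y)\le-nB|x-y|$. Subtracting (2) at the two points gives $0\le(1/\gamma-nB)|x-y|$, a contradiction.

For existence, take a continuous $w$ of mean zero. Let $Tw$ be the mean-zero function for which $\nabla^2Tw+V+\int(1-e^{w-A_\alpha w})\,d\nu$ is constant. The map $T$ is continuous and compact. A solution of $w=sTw$ with $0<s\le1$ is smooth by elliptic regularity, and solves (2) with $s\nu$ and $\gamma/s$ in place of $\nu$ and $\gamma$. Such solutions are bounded by the Lipschitz estimate, so Schaefer's theorem gives a fixed point.

Comparison gives the bounds on $J(\nu)$, and hence its uniqueness. Finally, let $z$ be the difference of two solutions, shifted to have minimum zero. The mean value theorem gives $\nabla^2z=\int k\,(z-A_\alpha z)\,d\nu$ with $k(x,\alpha)$ positive and bounded. So $\nabla^2z$ is at most a constant times $z$, and $z=0$ by the strong maximum principle. ∎

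Taking $\varphi=0$ gives $0\le J(\nu)\le2/\gamma$. Suppose that $\nu_k\to\nu$ in total variation, or weakly on a fixed interval $[\epsilon,\pi]$. Then the Lipschitz bound and uniqueness imply that $J(\nu_k)\to J(\nu)$, and that the mean-zero solutions converge uniformly.

### A.2 From the equation to strategies

**Lemma 2.** *(i) A strategy with mean rate $\nu$ costs at least $J(\nu)$, with equality exactly when (3) holds. (ii) For every finite $\nu$, some strategy with angles in the support of $\nu$ costs at most $J(\nu)$. (iii) An optimal strategy satisfies (3), and has $\Psi\le1$ everywhere.*

*Proof.* (i) We may assume $i<\infty$. Let $r=dm/d(p\otimes\nu)$. Integrate (2) against $p$, use (1) with $f=w$, and note that $m$ and $p\otimes\nu$ have equal mass. This gives
$$\text{cost}-J(\nu)=\int\big[r\log(r/e^g)-r+e^g\big]\,d(p\otimes\nu).$$
The integrand is nonnegative, and vanishes only where $r=e^g$.

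(ii) Diffusion together with turns at rates $e^g\nu$ is a Feller process on a compact space, so it has a stationary law $p$. The strategy $m=e^gp\otimes\nu$ has mean rate $\Psi\nu$ and information rate $\int g\,dm-\int\Psi\log\Psi\,d\nu$. Its cost is therefore $J(\nu)-\int(\Psi\log\Psi-\Psi+1)\,d\nu\le J(\nu)$.

(iii) By (i) and (ii), $J_*=\inf J$, and an optimal strategy has $J(\nu)=J_*$ and satisfies (3). Let $w_s,g_s$ correspond to $\nu+s\delta_\beta$. Integrate their equation against $p$, using $e^{g_s}\ge e^g(1+g_s-g)$ and then (1) with $f=w_s-w$. We obtain
$$J_*\le J(\nu+s\delta_\beta)\le J_*+s\Big(1-\int e^{g_s(x,\beta)}\,p(dx)\Big).$$
Dividing by $s$ and letting $s\downarrow0$ gives $\Psi(\beta)\le1$. ∎

### A.3 Information limits the rate of turning

The inequality $r\psi\le r\log r-r+e^\psi$ gives the Donsker–Varadhan bound
$$\int\psi\,dm\le i+\int(e^\psi-1)\,d(p\otimes\nu)\tag{A2}$$
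for every strategy and every bounded $\psi(x,\alpha)$. Write $\omega_\sigma(\alpha)=\min(1,\alpha^2/\sigma^2)$. Note that $1-v\le\sigma^2$ implies $\int\theta^2\,dp\le5\sigma^2$.

**Lemma 3.** *(i) If $v>0$, then $v^2\big(1+\int\alpha^2\,d\nu\big)\le Ci$. (ii) If $1-v\le\sigma^2$ and $\sigma$ is small enough, then $\sigma^{-2}+\int\omega_\sigma\,d\nu\le Ci$.*

The bounds on speed alone also follow from [3]. What we need in addition is the control of $\nu$.

*Proof.* Taking $\psi=f-A_\alpha f$ in (A2) and using (1),
$$i\ge\int\nabla^2f\,dp+\int\big(1-e^{f-A_\alpha f}\big)\,d(p\otimes\nu).\tag{A3}$$
For (i) take $f=-vh/4$. Since $e^z\le1+z+z^2$ for $z\le1$, we get $i\ge nv^2/4+(v^2/8)\int(1-\cos\alpha)\,d\nu$.

For (ii) put $\rho=B\sigma$. Let $F$ be a fixed smooth nondecreasing function of $\theta/\rho$, equal to $(\theta/\rho)^2$ for $\theta\le2\rho$ and constant for $\theta\ge3\rho$. Everywhere, $|\nabla^2F|\le C/\rho^2$ and $|A_\alpha F-F|\le C\omega_\rho$.

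On $\theta\le\rho/4$ we have $\nabla^2F\ge c/\rho^2$ and $A_\alpha F-F\ge c\,\omega_\rho$. Indeed, for $\alpha\le\rho$ the cap lies in $\theta\le2\rho$, while for $\alpha>\rho$ the turn lands in $\theta\ge3\rho/4$. Since $p(\theta>\rho/4)\le80/B^2$, a large constant $B$ ensures that
$$\int\nabla^2F\,dp\ge c/\rho^2,\qquad\int(A_\alpha F-F)\,dp\ge c\,\omega_\rho.$$
Now use (A3) with $f=\epsilon F$. For a small constant $\epsilon$, the quadratic error $C\epsilon^2\omega_\rho^2$ is absorbed. ∎

## Appendix B. Finiteness of the set of angles

Write $\Gamma=1+1/\gamma$ and $M=\int\alpha^2\,d\nu$, and let $dx$ be the uniform probability measure. The reversal strategy
$$p=(1+\epsilon h)\,dx,\qquad m=n(1-\epsilon h/2)\,dx\otimes\delta_\pi$$
satisfies (1), with $v=\epsilon/d$ and $i\le C\epsilon^2$ for $\epsilon\le1/2$. Taking $\epsilon=c/(1+\gamma)$ gives $v-\gamma i\ge c/(1+\gamma)$. By Lemma 3(i), every strategy at least as good as this one has
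$$i\ge c/(1+\gamma)^2,\qquad M\le Ci/v^2\le C/(\gamma v)\le C\Gamma.\tag{B1}$$
Call such a strategy a *candidate* if it also satisfies (3).

### B.1 Derivative bounds

Let $\|f\|_k$ be the largest supremum norm of $\Omega_1\cdots\Omega_kf$, where each $\Omega_j$ generates rotations in a coordinate plane. These generators commute with $\nabla^2$ and $A_\alpha$. Also $|f-A_\alpha f|\le C\alpha\|f\|_1$.

**Lemma 4.** *Every candidate has $\|w\|_k\le C_k\gamma^{-1}\Gamma^{C_k}$ for all $k\ge1$.*

*Proof.* The case $k=1$ is (A1). Split $\nu$ into $\nu_s$ on $\alpha\le1/\Gamma$, where $|g|\le1$, and the remainder $\nu_l$. The latter has mass $|\nu_l|\le C\Gamma^3$. Put
$$\mathcal L=\nabla^2+\int(A_\alpha-1)\,d\nu_s,\qquad Q=\int(e^g-1-g)\,d\nu_s,\qquad\lambda_l=\int e^g\,d\nu_l.$$
Then (2) reads $\mathcal Lw=Q+\lambda_l-|\nu_l|-V+J$.

As $Q$ and $J$ are nonnegative, $\int\lambda_l\,dx\le C\Gamma^3$. Unless $\nu_l=0$, the function $\log\lambda_l$ is $C\Gamma$-Lipschitz. Hence $\lambda_l\le C\Gamma^{n+3}$ everywhere.

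Apply $k$ generators to the integrand of $Q$. One term is $(e^g-1)\,\Omega_1\cdots\Omega_kg$, of size at most $C\alpha^2\|w\|_1\|w\|_{k+1}$. Every other term contains at least two derivatives of $g$, of orders $j<k$. We bound two of these factors by $C\alpha\|w\|_{j+1}$ and the others by $2\|w\|_j$. Treating $\lambda_l$ by the chain rule as well, we find
$$\|\mathcal Lw\|_k\le C\Gamma^2\|w\|_{k+1}+\gamma^{-1}+\Gamma^{n+3}P_k(\|w\|_1,\ldots,\|w\|_k),$$
where $P_k$ is a fixed polynomial with no constant term.

The semigroup $e^{t\mathcal L}$ is the heat semigroup composed with a contraction that commutes with rotations. The heat-kernel gradient bound therefore gives $\|e^{t\mathcal L}f\|_{k+1}\le Ct^{-1/2}\|f\|_k$ for $t\le1$. From $w=e^{\tau\mathcal L}w-\int_0^\tau e^{t\mathcal L}\mathcal Lw\,dt$ we get
$$\|w\|_{k+1}\le C\tau^{-1/2}\|w\|_k+C\tau^{1/2}\|\mathcal Lw\|_k.$$
Choosing $\tau^{1/2}=c\,\Gamma^{-2}$ absorbs the term in $\|w\|_{k+1}$ on the right, and completes the induction. ∎

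### B.2 The smallest angle, and existence

For a candidate, (1) and (3) give $\int\nabla^2w\,dp=\int g\,dm=i$. Also $g=-\alpha^2\nabla^2w/(2n)+O(\alpha^4\|w\|_4)$. Thus for $\alpha\le1/\Gamma$,
$$\Psi(\alpha)=1-\frac{i\alpha^2}{2n}+O\big(\alpha^4(\|w\|_4+\|w\|_2^2)\big).$$
By (B1) and Lemma 4, there is an $\alpha_0=\alpha_0(d,\gamma)>0$ such that every candidate has
$$\Psi(\alpha)\le1-i\alpha^2/(4n)\qquad\text{for }0<\alpha\le\alpha_0.\tag{B2}$$
In particular, no candidate has an angle in $(0,\alpha_0]$. If $\gamma$ is bounded above by a constant, we can take $\alpha_0=c\,\Gamma^{-C}$.

Now restrict the problem to angles in $[\epsilon,\pi]$. By (B1), the mean rates along a minimising sequence have bounded mass, so a subsequence converges weakly. Continuity of $J$ and Lemma 2(i,ii) show that the restricted problem has an optimum, and that it is a candidate. Hence the restricted minimum is the same for every $\epsilon\le\alpha_0$.

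For any finite $\nu$ we have $J(\nu|_{[\epsilon,\pi]})\to J(\nu)$ as $\epsilon\to0$. The common restricted minimum therefore equals $J_*$, and an optimal strategy exists. By Lemma 2(iii), every optimal strategy is a candidate.

### B.3 Solution at low information rate

Take an optimal strategy with $\gamma$ large. Then $M\le C$ and $\|w\|_k\le C_k/\gamma$. Here define $\mathcal L=\nabla^2+\int(A_\alpha-1)\,d\nu$, using all of $\nu$. This operator is diagonal on spherical harmonics, with eigenvalues at most those of $\nabla^2$. Its inverse on mean-zero functions is thus bounded on every Sobolev space, uniformly in $\nu$.

Equation (2) says that $\mathcal Lw=h/\gamma+\text{const}+O(\gamma^{-2})$ in every $C^k$ norm. Consequently, again in every $C^k$ norm,
$$w=\text{const}-ah+w_2,\qquad w_2=O(\gamma^{-2}),\qquad a=\frac{1}{\gamma\,[n+\int(1-\cos\alpha)\,d\nu]}\asymp\frac1\gamma.$$
Given a smooth $f$, solve $\mathcal LF=f-\int f\,dx$. By (1) and (3), for some fixed $k$,
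$$\int f\,dp-\int f\,dx=\int(e^g-1)(F-A_\alpha F)\,d(p\otimes\nu)=O\big(\gamma^{-1}\|f\|_{C^k}\big).\tag{B3}$$

Use $t=1-\cos\alpha\in[0,2]$ as the variable. On harmonics of degree $l$, the operator $A_\alpha$ multiplies by a polynomial in $t$ of degree $l$, bounded by 1 in absolute value. By Markov's inequality its $j$th derivative is at most $l^{2j}$. So $g=-ath+g_2$, where $g_2$ and its first two $t$-derivatives are $O(\gamma^{-2})$ in every $C^k$ norm, and have mean zero under $dx$. Now (B3) gives
$$\frac{d^2\Psi}{dt^2}=\int e^g\big[(\partial_tg)^2+\partial_t^2g\big]\,dp=\frac{a^2}{d}+O(\gamma^{-3})>0.$$
Since $\Psi=1$ at $t=0$ and $\Psi\le1$ at $t=2$, we have $\Psi<1$ in between. As $i>0$, the measure $\nu$ is nonzero. This proves Theorem 1(b).

### B.4 Counting contact points

By Theorem 1(b) we may now assume $\gamma\le C$. The total turn rate $\lambda=\int e^g\,d\nu$ is then at most $\lambda_l+eM/\alpha_0^2\le C\Gamma^C$. We prove analyticity by majorants; a qualitative analogue for delay equations is [14].

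We have $\nabla^2w=\lambda-V+\text{const}$, and the Green's function of the sphere gives $\|w\|_{k+1}\le C\|\nabla^2w\|_k$. Let $q(s)=\sum_{k\ge1}\|w\|_ks^k/k!$. By Faà di Bruno's formula, $q'$ is majorised coefficientwise by $b(e^{2q}+e^s)$, where $b=C\Gamma^C$. So $q$ is majorised by the solution of $y'=b(e^{2y}+e^s)$ with $y(0)=0$, and $q(c/b)\le1$.

Great circles are orbits of bounded combinations of the generators. Along each of them, $w$ therefore extends holomorphically to a strip of half-width $s_0=c\,\Gamma^{-C}$, and differs by at most 1 from its value at the nearest real point. Hence $\Psi$ is holomorphic on $|\mathrm{Im}\,\alpha|<s_0$, with $|\Psi|\le e^{1+2/\gamma}$.

Map this strip to the unit disc by $\tanh[\pi(\alpha-\alpha_0)/(4s_0)]$. All $N$ angles are zeros of $\Psi-1$ in $(\alpha_0,\pi]$, so Jensen's formula and (B2) give
$$N\log\coth\frac{\pi^2}{4s_0}\le\log\frac{1+e^{1+2/\gamma}}{i\alpha_0^2/(4n)}\le C\Gamma.$$
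Since $\log\coth x\ge2e^{-2x}$, this completes the proof of Theorem 1(a).

## Appendix C. High information rates in two dimensions

Put $y=L\theta$, on a circle of length $2\pi L$, and write $|y|$ for the distance to 0. Multiply turn angles by $L$, and divide rates and costs by $L^2$. Then (2) keeps its form, with $V$ replaced by $U/(\gamma L^4)$, where
$$U(y)=L^2[1-\cos(y/L)],\qquad y^2/5\le U\le y^2/2.$$
In C.1 and C.2 we take $L=\gamma^{-1/4}$, assumed large.

### C.1 The frontier

Let $\nu=\sum2^{-j}\delta_{2^j}$, summed over $1\le2^j\le\pi L$. Let $\varphi$ be $B$ times a smooth function that equals $|2L\sin(y/2L)|^{1/2}$ for $|y|\ge1$. We can arrange $\varphi''\le CB$ everywhere, and differentiation gives $\varphi''\le-cB|y|^{-3/2}$ for $|y|\ge1$.

For $|y|\ge2$, choose $\alpha=2^j\in(|y|/4,|y|/2]$. Then $\varphi-A_\alpha\varphi\ge cB|y|^{1/2}$, so $2^{-j}e^{\varphi-A_\alpha\varphi}\ge U$ if $B$ is a large constant. Thus $H_\nu[\varphi]\le C$ everywhere, and the scaled optimal cost is at most $C$.

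In the original units, optimal strategies have $1-v\le C\gamma^{1/2}$ and $i\le C\gamma^{-1/2}$. Lemma 3(ii) gives the reverse inequalities, and $\delta(i)\asymp1/i$. It also shows that, in scaled units, every optimal strategy has
$$J\le C,\qquad\int U\,dp\le C,\qquad\int\min(1,\alpha^2)\,d\nu\le C.\tag{C1}$$

### C.2 The optimal angles leave no long gap

Suppose an optimal $\nu$ has no mass in $(a,b)$, where
$$R=K_2a,\qquad b=K_1R,\qquad a\ge a_0,\qquad b\le L^{1/4}.$$
We will choose large absolute constants in the order $B,K_1,K_2,a_0$, and the constants $c,C$ below do not depend on them. Let $S=\nu([b,\pi L])$. We show that $S>0$, and construct $\nu'$ with $J(\nu')\le J(\nu)-S/2$. This contradiction proves Theorem 1(c) for $d=2$, with $K=\max(K_1K_2,a_0)$.

**Step 1: $c/a^2\le S\le C$.** The upper bound is in (C1). By (C1) there is also a fixed smooth, even, compactly supported $\zeta\ge0$ with unit integral and $\int\zeta\,dp\ge c$. Let $f$ be even, with $f''(y)=\zeta(y)-\zeta(y/\rho)/\rho$, where $1\le\rho\le cL$. Then $f-A_\alpha f\le C\min(\alpha^2/\rho,\rho)$. By (1) and (C1),
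$$c-C/\rho\le Ca^2/\rho+C\rho S.$$
Take $\rho$ to be a large constant times $a^2$.

**Step 2: $w$ stays near its minimum on an interval of fixed length.** Normalise so that $\min w=w(y_0)=0$. Equation (2) at $y_0$ gives $U(y_0)\le J$, so $|y_0|\le C$. We claim that $w\le1$ on $I=[y_0-r,y_0+r]$, for a small absolute constant $r$.

Suppose instead that $w(y_1)>1$ for some $y_1\in I$. Put
$$k(t)=\int_{\alpha\le1}\frac{2\alpha^3}{\alpha^2+t^2}\,d\nu,\qquad\text{so that}\quad\int_0^\infty k\,dt\le C,\qquad k(t)\ge\int_{t<\alpha\le1}\alpha\,d\nu.$$
Define $\Phi(t)=0$ for $t\ge2r$, and
$$-\Phi'(t)=\frac{2r-t}{2r^2}\exp\Big(-2\int_0^tk\Big)\qquad\text{for }0\le t\le2r.$$
Then $\Phi$ is convex and nonincreasing, with $\Phi(0)\le1$. Let $\varphi(y)=\Phi(|y-y_1|)$. The function $w-\varphi$ is negative at $y_0$, so its minimum lies at a point with $t=|y-y_1|\in(0,2r)$.

At that point $\varphi-A_\alpha\varphi$ is at most 0 for $\alpha\le t$, and at most $\min(1,\alpha|\Phi'(t)|)$ for $\alpha>t$. Comparison, with $e^z-1\le2z$ on $[0,1]$, gives
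$$J\ge\Phi''(t)-2k(t)|\Phi'(t)|-2\nu(\alpha>1)\ge c/r^2-C.$$
For small $r$ this contradicts (C1).

**Step 3: $w$ is large in the gap and beyond it.** Define $X$ and $Y$ by
$$e^X=\frac{b^2}{100S},\qquad e^Y=\frac{R^2}{100S}.$$
For large $a_0$, Step 1 gives $X,Y>0$ and $X+Y\le9\log a$. Choose a new smooth function $\varphi$, with $0\le\varphi\le2X+Y$ and $|\varphi''|\le C(\log a)/R^2$, such that
$$\varphi=\begin{cases}0,&|y|\le R,\\2X+Y,&2R\le|y|\le3R,\\2X,&|y|\ge4R.\end{cases}$$
We claim that $w\ge\varphi$. Otherwise $w-\varphi$ has a negative minimum at some $|y|>R$, and $J\ge H_\nu[\varphi](y)$ there.

For $\alpha\le a$ and large $K_2$, we have $\varphi-A_\alpha\varphi\le(\alpha/a)^2\log a$. By convexity, $e^{\varphi-A_\alpha\varphi}-1\le\alpha^2/a$. By (C1), the integral of this over $\alpha\le a$ is at most $Ca$.

For $\alpha\ge b$ there are three cases.

- If $|y|\le b/2$, both landing points are at distance at least $b/2\ge4R$ from 0. So $\varphi-A_\alpha\varphi\le Y$.
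- If $b/2\le|y|\le\pi L/2$, the outward turn lands where $\varphi=2X$. So $\varphi-A_\alpha\varphi\le X$.
- If $|y|\ge\pi L/2$, then $\varphi-A_\alpha\varphi\le2X$, and $Se^{2X}\le Cb^4a^2\le CL^{3/2}$.

In each case $\int_{\alpha\ge b}e^{\varphi-A_\alpha\varphi}\,d\nu\le U(y)/2$. Hence $J\ge R^2/10-Ca-1$, which contradicts (C1) for large $a_0$.

**Step 4: a better set of turns.** On $(0,\pi L]$ put
$$\eta(d\alpha)=\frac{SR\,d\alpha}{2(R+\alpha)^2},\qquad\nu'=\nu|_{(0,a]}+\eta.$$
The mass of $\eta$ is at most $S/2$. Define also
$$W(y)=2\log\frac{BR^3}{S}+4\log\Big(1+\frac{U(y)}{R^2}\Big),$$
so that $W''\le C$ and $e^{W/2}\asymp B(R+|y|)^4/(SR)$.

On $2R\le|y|\le3R$, Step 3 gives $e^{w-W}\ge cK_1^4/(B^2S)$, which exceeds 1 for large $K_1$. Hence the function
$$\tilde w=\min(w,W)\ \text{ on }|y|\le3R,\qquad\tilde w=W\ \text{ elsewhere}$$
is continuous. It is at most $W$ everywhere, and equals $W$ for $|y|\ge2R$.

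From any $y$, the turn sizes for which one landing point lies in $I$ form a set of Lebesgue measure at least $r$, and they are at most $|y|+C$. At that landing point $\tilde w\le1$. The other lies within $2|y|+C$ of 0, where $\tilde w\le W(y)+C$. Therefore
$$G(y):=\int e^{-A_\alpha\tilde w(y)}\,\eta(d\alpha)\ge\frac{cSR}{(R+|y|)^2}\,e^{-W(y)/2}.\tag{C2}$$

Let $u$ solve (2) for $\nu'$, and let $y$ maximise $u-\tilde w$. At this point $u-A_\alpha u\ge\tilde w-A_\alpha\tilde w$ for all $\alpha$.

Suppose first that $\tilde w(y)=W(y)$. Then $y$ also maximises $u-W$. For $\alpha\le a$ we use $1-e^{W-A_\alpha W}\le C\min(1,\alpha^2)$. Together with (C1) and (C2), this gives
$$J(\nu')\le C+U(y)-e^{W(y)}G(y)\le C+y^2/2-cB(R+|y|)^2.$$
For large $B$ the right side is negative, which is impossible.

Hence $\tilde w(y)=w(y)<W(y)$, and $|y|<2R$. Since $\tilde w\le w$ on $[y-a,y+a]$, at $y$ we have $u''\le w''$, and $u-A_\alpha u\ge w-A_\alpha w$ for $\alpha\le a$. Subtracting the equations for $u$ and $w$,
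$$J(\nu')-J(\nu)\le-\frac S2+e^{w(y)}\Big[\int_{\alpha\ge b}e^{-A_\alpha w(y)}\,d\nu-G(y)\Big].$$
By Step 3 the integral is at most $Se^{-2X}=10^4S^3/b^4$. By (C2), $G(y)\ge cS^2/(BR^4)$. The bracket is therefore negative for large $K_1$, and $J(\nu')\le J(\nu)-S/2$. ∎

### C.3 A fixed number of angles

*Upper bound.* For large $L$, set
$$\beta=L^{1/(2^N-1)},\qquad\gamma=\frac1{\beta L^4},\qquad\alpha_k=\beta^{2^{k-1}-1}.$$
Then $\alpha_1=1$, $\alpha_{N+1}=L$ and $\alpha_{k+1}=\beta\alpha_k^2$. The scaled potential is $\beta U$. Take $\nu=\sum_{k\le N}\delta_{\alpha_k}$.

Choose a smooth periodic $\varphi$ with $\varphi''\le-8(\log L)/\alpha_k^2$ on $\alpha_k\le|y|\le4\alpha_{k+1}$, for each $k\le N$. These constraints need a negative part of $\varphi''$ with integral only $O(N\beta\log L)$. We balance it by a bump in $|y|\le1/2$, so that $\varphi''\le C_N\beta\log L$ everywhere.

For $|y|\ge2$, take the largest $k\le N$ with $2\alpha_k\le|y|$. Then $e^{\varphi-A_{\alpha_k}\varphi}\ge L^4\ge\beta U$. Hence $H_\nu[\varphi]\le C_N\beta\log L$ everywhere. In the original units, Lemma 2(ii) gives a strategy with at most $N$ angles and
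$$1-v\le C_NL^{-2}\log L,\qquad i\le C_NL^{2/\kappa_N}\log L.$$
Eliminating $L$ gives the upper bound on $\delta_N$.

*Lower bound.* We need a high frequency at which all the turns are nearly invisible.

**Lemma 5.** *For each $N$ there is a $c_N>0$ with the following property. For $L\ge C_N$ and any $\mathbf a\in\mathbb R^N$, some integer $1\le k\le L$ satisfies*
$$\operatorname{dist}(k\mathbf a,\mathbb Z^N)^2\le\frac{k}{\beta L},\qquad\text{where }\beta=c_NL^{1/(2^N-1)}.$$

*Proof.* Consider the lattice of points $\big(k/L,\ \sqrt\beta\,(k\mathbf a-\mathbf m)\big)$ with $(k,\mathbf m)\in\mathbb Z^{N+1}$. Its covolume is $\beta^{N/2}/L$. Let $e_0$ be the first coordinate vector. Any lattice point in the open ball $\mathcal B=\{z:|z|^2<z\cdot e_0\}$ supplies the required $k$, so suppose there is none.

Let $b_1,\ldots,b_{N+1}$ be independent lattice vectors whose lengths are the successive minima $\mu_1\le\cdots\le\mu_{N+1}$. Put
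$$P_j=L\,\mu_1\cdots\mu_j\,\beta^{-(j-1)/2},\qquad P_0=L\sqrt\beta.$$
Minkowski's second theorem [15] bounds the product of the successive minima by $C_N$ times the covolume. Thus $P_{N+1}\le C_N$. For large $L$ it also gives $\mu_1<\sqrt\beta$, so $b_1$ has $k\ne0$.

Let $E_j$ be the span of $b_1,\ldots,b_j$, and let $s_j$ be the length of the projection of $e_0$ onto $E_j$. Consider the matrix with rows $b_1,\ldots,b_j$. Column operations show that each $j\times j$ minor involving the first column is an integer multiple of $\beta^{(j-1)/2}/L$. At least one such minor is nonzero, because that column is nonzero and the matrix has rank $j$. By the Cauchy–Binet formula, $s_j^2$ is the sum of the squares of these minors divided by the Gram determinant. Hence $s_j\ge1/P_j$.

On the other hand, $\mathcal B\cap E_j$ is an open ball of diameter $s_j$, and its centre is within $j\mu_j/2$ of a lattice point. So $s_j\le j\mu_j$. Since $\mu_j=\sqrt\beta\,P_j/P_{j-1}$, we obtain
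$$P_{j-1}\le j\sqrt\beta\,P_j^2.$$
Iterating from $j=N+1$ down to $j=1$ gives $L\le C_N\beta^{2^N-1}$, with $C_N$ independent of $c_N$. This is false for small $c_N$. ∎

Now return to the original units. Take a strategy with at most $N$ angles and $1-v\le\sigma^2$, with $\sigma$ small. Apply Lemma 5 to the numbers $\max(\alpha,\sigma)/2\pi$, where $\alpha$ runs over its angles, with $L=c_0/\sigma$ for a small constant $c_0$. Every angle then satisfies
$$\operatorname{dist}(k\alpha,2\pi\mathbb Z)^2\le C\,\frac{k\sigma}{\beta}\,\omega_\sigma(\alpha).$$
For $\alpha<\sigma$ this uses $k\sigma\le c_0<\pi$, so that $\operatorname{dist}(k\sigma,2\pi\mathbb Z)=k\sigma$.

Let $\zeta\ge0$ be smooth and $2\pi$-periodic with mean 1, and with $\zeta\ge c/(k\sigma)$ on $[-4k\sigma,4k\sigma]$. Let $\Phi$ be periodic with $\Phi''=\zeta-1$, and put $f(\theta)=\Phi(k\theta)$.

Since $p(|\theta|\le4\sigma)\ge1/2$ and $c_0$ is small, $\int f''\,dp\ge ck/\sigma$. Since $\Phi''\ge-1$, we have $f-A_\alpha f\le\operatorname{dist}(k\alpha,2\pi\mathbb Z)^2/2$. Now (1) and Lemma 3(ii) give $k/\sigma\le Ck\sigma i/\beta$, that is, $i\ge c_N\sigma^{-2/\kappa_N}$. This completes the proof of Theorem 2(a).

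## Appendix D. High information rates in three dimensions

### D.1 A strategy with logarithmically many angles

Let $\gamma$ be small, and put $\ell=\log(1/\gamma)$ and $\sigma^2=\gamma^{1/2}\ell$. Give unit rate to each angle $\pi2^{-j}\ge\sigma$ with $j\ge1$. This defines a measure $\nu$ with $O(\ell)$ atoms.

Fix a smooth increasing function $G\ge-1$ on $[0,\infty)$ that agrees with $\log$ on $[1,\infty)$. Let $z=G\big((1-h)/\sigma^2\big)$. Then $\nabla^2z=-1$ where $1-h\ge\sigma^2$, and $\nabla^2z\le C/\sigma^2$ everywhere. With $Z=1+\max z\le C\ell$, put
$$\varphi=B\ell\,(Zz-z^2/2),\qquad\text{so that}\quad\nabla^2\varphi\le CB\ell^2/\sigma^2.$$

At a point $x$ with $\theta\ge8\sigma$, choose the angle $\alpha\in(\theta/4,\theta/2]$. Then
$$(\varphi-A_\alpha\varphi)(x)=B\ell\Big\{[Z-z(x)]\,[z(x)-A_\alpha z(x)]+\tfrac12A_\alpha\big[(z-z(x))^2\big](x)\Big\}.$$
On the cap of radius $\alpha$ about $x$ we have $\nabla^2z=-1$, so the first term in braces is at least $c\alpha^2$. For $\theta\ge\pi/2$ this is at least $c$. For $\theta\le\pi/2$, the third of the turn directions pointing most nearly away from the pole increase $1-h$ by a factor of at least $1+c$. The second term is then at least $c$.

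For a large constant $B$ it follows that $e^{\varphi-A_\alpha\varphi}\ge2/\gamma\ge V$ at $x$. Where $\theta<8\sigma$, we simply use $V\le32\sigma^2/\gamma$. By (A1),
$$J(\nu)\le C\big(\ell^2/\sigma^2+\sigma^2/\gamma+\ell\big)\le C\ell\gamma^{-1/2}.$$
So some strategy with $O(\ell)$ angles, and also every optimal strategy, satisfies
$$1-v\le C\ell\gamma^{1/2},\qquad i\le C\ell\gamma^{-1/2}.\tag{D1}$$

### D.2 One inequality for each scale

Now take any strategy with $1-v\le\sigma^2$, with $\sigma$ small, and redefine $\ell=\log(1/\sigma)$. We prove that $i\ge c\,\ell^2/\sigma^2$, and that $i\le B\ell^2/\sigma^2$ for a fixed $B$ forces $N\ge c_B\ell$. For both purposes we may assume $i\le\ell^3/\sigma^2$.

Put $t=\sin^2\theta$. Direct computation gives, for $s>0$,
$$\nabla^2\log(s+t)=\frac{4s}{(s+t)^2}-\frac{6st+2t^2}{(s+t)^2},$$
and the last fraction lies in $[0,3]$. Call $R=2^{-j}\in[\sigma^{1/4},1]$ a *scale*. There are $\asymp\ell$ scales. For each, define
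$$f_R=\log\frac{2\sigma^2+t}{R^2+t}\le0,\qquad\text{so that}\quad\nabla^2f_R\ge\frac{8\sigma^2}{(2\sigma^2+t)^2}-\frac7{R^2}.$$
Since $\int t\,dp\le2\sigma^2$, Jensen's inequality gives $\int\nabla^2f_R\,dp\ge1/(4\sigma^2)$.

The function $f_R$ is even under $x\mapsto-x$. Thus $A_\alpha f_R=A_{\bar\alpha}f_R$, where $\bar\alpha=\min(\alpha,\pi-\alpha)$. We claim that
$$f_R-A_\alpha f_R\le C\,k(\bar\alpha/R),\qquad k(u)=\min(u^2,1/u).\tag{D2}$$
The bound by $u^2$ follows from $\nabla^2f_R\ge-7/R^2$. For the other bound, a circle of radius $\bar\alpha\le\pi/2$ has at most a fraction $Cr/\bar\alpha$ of its length in $\{\sin\theta\le r\}$. Therefore
$$f_R-A_\alpha f_R\le A_{\bar\alpha}\log(1+R^2/t)\le\int_0^\infty\frac{Cr}{\bar\alpha}\,\frac{2R^2\,dr}{r(r^2+R^2)}\le\frac{CR}{\bar\alpha}.$$

Turns that start in $\theta<\sqrt\sigma$ contribute little to (1). If $\bar\alpha\ge2\sqrt\sigma$, they cannot decrease $t$, so $f_R-A_\alpha f_R\le0$. Otherwise (D2) bounds this difference by $C\sigma^{1/2}\omega_\sigma(\alpha)$. By Lemma 3(ii) their total contribution is at most $C\sigma^{1/2}i\le1/(8\sigma^2)$. So for every scale $R$,
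$$\int_{\theta\ge\sqrt\sigma}k(\bar\alpha/R)\,dm\ge c/\sigma^2.\tag{D3}$$

The remaining turns carry much information, because $p(\theta\ge\sqrt\sigma)\le5\sigma$. Apply (A2) with $\psi=\omega_\sigma(\alpha)\log[1/(5\sigma)]$ on $\theta\ge\sqrt\sigma$, and $\psi=0$ elsewhere. By convexity, $e^\psi-1\le\omega_\sigma/(5\sigma)$ on that region. With Lemma 3(ii), this gives
$$\int_{\theta\ge\sqrt\sigma}\omega_\sigma\,dm\le Ci/\ell.\tag{D4}$$

For $1\le Q\le1/\sigma$, let $\mathcal R_Q$ be the set of scales $R$ for which no angle of the strategy has $R/Q<\bar\alpha<QR$. Every angle satisfies
$$\sum_{R\in\mathcal R_Q}k(\bar\alpha/R)\le C\,\omega_\sigma(\alpha)/Q.$$
For $\alpha\ge\sigma$ this follows by summing two geometric series. For $\alpha<\sigma$ the sum is at most $C\alpha^2\sigma^{-1/2}$, which suffices. Summing (D3) over $\mathcal R_Q$ and using (D4), we find
$$|\mathcal R_Q|\le\frac{C\sigma^2i}{Q\,\ell}.$$

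When $Q=1$ every scale belongs to $\mathcal R_Q$, so $i\ge c\,\ell^2/\sigma^2$. If $i\le B\ell^2/\sigma^2$, choose a constant $Q$, depending on $B$, so large that $\mathcal R_Q$ contains at most half the scales. Each angle excludes at most $2\log_2Q+1$ scales from $\mathcal R_Q$, so $N\ge c_B\ell$.

Together with D.1, these two bounds prove Theorem 2(b). By (D1) they apply to every optimal strategy at small $\gamma$, with $\sigma^2=C\gamma^{1/2}\log(1/\gamma)$ and $B$ an absolute constant. This proves Theorem 1(c) for $d=3$. ∎
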